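# Can two models share an uncertainty map? Exact identifiability from the Tweedie probe, down to a single voxel

Claude

*Autonomous unpublished manuscript*

## Abstract

An uncertainty map is read as a description of the diffusion model that produced it. The Tweedie probe of Ribas and Oliveras Tous builds such a map by adding noise to a fixed image many times and keeping the variance of the denoiser's output at each voxel. This squares the response, blurs it and drops every correlation between voxels, so one expects very different models to share a map. We show that optimal denoisers cannot. Take two arbitrary data distributions on $\mathbb R^d$ and one noise level. If their probe variances, summed over a region, agree on a set of probe points of positive measure, then on that region their denoisers differ by an affine map.

For bounded data, the sum over the whole image therefore determines the distribution up to an explicit $d$-parameter tilt, and it determines the full posterior covariance. Among bounded distributions with a unique brightest image at some voxel, that voxel alone suffices. The mechanism is a sharp threshold: a probe value can always be estimated without bias from one observation at half the noise variance, and from a noisier one only where the denoiser is affine.

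Identifiability fails for denoisers that are not posterior means, but one part of it holds for any denoiser: a voxel's probe value is constant exactly when that voxel is denoised by an affine filter. All statements concern exact values, and stability remains open.

## 1 Introduction

A predicted scan is more useful when it comes with a map of where the prediction is unreliable. Ribas and Oliveras Tous (2026) compare two targets for that map. The Tweedie diagonal is the posterior variance of each voxel given a noisy image. Their probe, T-PT, fixes a clean image and measures how each denoised voxel varies as the noise is redrawn. They show that these are different functionals, and they measure how well each ranks the error.

We ask a prior question: how much of the model does each target retain? For the Tweedie diagonal the answer takes two lines, because it is a linear differential expression in one potential. The probe is quadratic and non-local in the denoiser. If two unrelated models could produce the same probe map at every image, then agreement of maps would say little about agreement of models, whatever the probe budget.

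Section 3 finds all pairs of distributions that share a probe reading, with no assumption on moments, smoothness or support. Section 4 draws the consequences. **For bounded data, the probe map and the Tweedie diagonal determine each other as functions of the input, and either one determines the denoiser up to an additive constant.** Section 5 treats denoisers that are not optimal.

## 2 Related work and identifiability gap

**Recovering a prior from its posterior.** The posterior mean and covariance are the gradient and Hessian of one function (Robbins, 1956; Hatsell and Nolte, 1971). The mean therefore determines the prior (see Dytso et al., 2021), and the covariance determines the mean up to a constant. Barnes et al. (2024) show in one dimension that a linear posterior median forces a Gaussian prior. These results condition on the noisy observation, whereas the probe conditions on the clean one.

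**Sampling variance of Bayes rules.** In statistical terms the probe is the frequentist variance of a Bayes estimator. Efron (2015) approximates this by the delta method. Ribas and Oliveras Tous (2026) compute it for flat Gaussian priors and, at small noise, on curved manifolds. De Vita and Belagiannis (2025) use the analogous variance of the score. These works go from the model to the map. We know of no earlier uniqueness theorem in the other direction, even for $d=1$.

**Ideas we borrow.** The link between unbiased estimation and the backward heat equation is due to Kolmogorov (1950). Fefferman (1994) identifies neural networks from their complex poles. Our separation of frequencies adapts the idea of a wave front set (Hörmander, 1983) to Gaussian decay. The count of readings in Corollary 4 follows Sontag (2002). Theorem 6 ends with a Wiman–Valiron rescaling (Hayman, 1974). Its nearest relative known to us is the theorem of Tehranchi (2017) that only affine functions map a Brownian motion to a Brownian motion. That hypothesis involves all noise levels, and ours involves one variance at one level.

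## 3 Diagnosis: what does the probe discard?

**What is computed.** After rescaling, the forward process at the probe timestep is $Y=X+\xi$, with $X\sim\mu$ and $\xi\sim\mathcal N(0,I_d)$ independent. Put
$$
L_\mu(y)=\int e^{y\cdot x-|x|^2/2}\,\mu(dx),\qquad m_\mu=\nabla\log L_\mu,\qquad \Sigma_\mu=\nabla m_\mu .
$$
Then $m_\mu(y)$ is the posterior mean and $\Sigma_\mu(y)\succeq0$ is the posterior covariance, whose diagonal is the Tweedie diagonal. The Tweedie residual at a probe point $x$ is $m_\mu(x+\xi)-x$, and T-PT estimates the diagonal of
$$
C_\mu(x)=\operatorname{Cov}_\xi\,[m_\mu(x+\xi)].
$$
For a symmetric matrix $W\succeq0$ we call
$$
T^W_\mu(x)=\operatorname{tr}\big(WC_\mu(x)\big)
$$
a *reading*. The choice $W=e_ie_i^\top$ reads voxel $i$, a diagonal $0$–$1$ matrix sums over a mask, and $W=I$ gives the *total reading*.

**One unavoidable ambiguity.** Suppose $\int e^{b\cdot x}\mu(dx)<\infty$. Let $\mu_b$ be obtained by reweighting $\mu$ by $e^{b\cdot x}$, normalising, and translating by $b$. Then $L_{\mu_b}(y)$ is proportional to $e^{b\cdot y}L_\mu(y)$. By uniqueness of Laplace transforms,
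$$
\nu=\mu_b\iff m_\nu=m_\mu+b. \tag{1}
$$
We call $\mu_b$ a *tilt* of $\mu$. A tilt changes neither $C_\mu$ nor $\Sigma_\mu$.

### 3.1 Every reading is a blur at half the noise

Write $P_sh(x)=\mathbb E\,h(x+\sqrt s\,\xi)$. A function is *estimable at level $s$* if it equals $P_sh$ for a measurable $h$ with $P_s|h|$ finite everywhere. It then has an unbiased estimator from one observation of noise variance $s$.

A variance is half the mean squared difference of two independent copies. If $\xi,\xi'$ are independent standard Gaussians, so are $(\xi'\pm\xi)/\sqrt2$. Hence
$$
T^W_\mu=P_{1/2}h,\qquad h(y)=\tfrac12\,\mathbb E\Big|W^{1/2}\big[m_\mu(y+\tfrac{\xi}{\sqrt2})-m_\mu(y-\tfrac{\xi}{\sqrt2})\big]\Big|^2. \tag{2}
$$
The main theorem says that subtracting the reading of another model can improve on the level $1/2$ only for a trivial reason.

**Theorem 1 (A reading determines the nonlinear part of the denoiser).** *Let $\mu,\nu$ be probability measures on $\mathbb R^d$ and let $W\succeq0$. The following are equivalent:*

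*(a) $T^W_\mu-T^W_\nu$ is estimable at some level $s>1/2$;*

*(b) $W(m_\mu-m_\nu)$ is affine.*

*When they hold,*
$$
T^W_\mu-T^W_\nu=P_1\big[\operatorname{tr}W(\Sigma_\mu^2-\Sigma_\nu^2)\big]. \tag{3}
$$
*In particular, $T^W_\mu=T^W_\nu$ on a set of positive Lebesgue measure if and only if $W(\Sigma_\mu-\Sigma_\nu)$ is constant and $\operatorname{tr}W\Sigma_\mu^2=\operatorname{tr}W\Sigma_\nu^2$ everywhere.*

The proof is in App. A. The diagonal of $\Sigma_\mu^2$ is the second-order form of the probe in Ribas and Oliveras Tous (2026).

### 3.2 Why squaring loses so little

A difference of variances is the covariance of a sum and a difference, here $u=m_\mu+m_\nu$ and $v=m_\mu-m_\nu$. At an imaginary probe point $i\omega$, the product of their means can grow like $e^{|\omega|^2}$. The mean of their product grows at most like $e^{|\omega|^2/2}$. Equal readings therefore force $u$ and $v$ to occupy disjoint high frequencies.

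On the other hand, the residues of a posterior mean at its complex poles are multiplicities of zeros of $L_\mu$, so they are positive. Every pole of $v$ is thus a pole of $u$. We show that a shared pole produces shared high frequencies, so $v$ has no poles. A growth estimate then makes it affine.

## 4 Recovery: from the total, from one voxel, from finitely many readings

In Corollaries 2 and 3, two maps *agree* if they coincide on a set of positive Lebesgue measure. Proofs for this section are in App. B.

### 4.1 The two diagonals carry the same information

**Corollary 2.** *Let $\mu$ have bounded support and let $\nu$ be arbitrary. The following are equivalent: (i) their total readings agree; (ii) their Tweedie diagonals agree; (iii) $\nu$ is a tilt of $\mu$.*

*Without the support assumption, the matrices $C_\mu$ and $C_\nu$ agree if and only if $\nu$ is a tilt of $\mu$.*

For images with bounded intensities, one scalar function of the probe point thus determines every entry of the posterior covariance. The first part needs some restriction on $\mu$. Two centred bivariate Gaussians with unit variances and correlations $\pm\frac12$ have the same probe diagonal and different posterior covariances.

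### 4.2 One voxel can suffice

Call $\mu$ *peaked at voxel $i$* if its support is compact and has exactly one point maximising $x_i$. A finite training set with no tie for the largest value at that voxel is an example.

**Corollary 3.** *If $\mu$ and $\nu$ are peaked at voxel $i$ and their readings of voxel $i$ agree, then $\nu$ is a tilt of $\mu$.*

The hypothesis cannot simply be dropped, since under a product measure one voxel says nothing about the others.

**Corollary 4.** *Fix $n$. For almost every choice of $2nd+1$ probe points, the following holds for all pairs of $n$-point sets in $\mathbb R^d$. If their uniform measures have the same total readings at those points, then the sets differ by a translation orthogonal to their affine hulls. The same holds for the readings of voxel $i$, among sets whose uniform measures are peaked at $i$.*

### 4.3 A single corruption cannot replace the probe

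**Corollary 5.** *If $Wm_\mu$ is not affine, then $T^W_\mu$ is estimable at level $s$ exactly when $s\le1/2$. Consequently:*

*(i) Unless the $i$th coordinate of $m_\mu$ is affine, the reading of voxel $i$ has no unbiased estimator from the noisy image $x+\xi$ alone. Nor is it an affine combination of that voxel's mean squared error and its noise-averaged Tweedie variance.*

*(ii) A non-constant reading determines the noise level at which it was taken.*

The mean squared error itself does have an unbiased estimator from one noisy image (Stein, 1981). For a nonlinear Bayes denoiser its two components, the variance and the squared bias, therefore do not.

## 5 Trained networks: a flat map means an affine filter

Theorem 1 uses optimality. Consider the bounded gradient fields
$$
f_\pm(y)=\nabla\big[\log\cosh(y_1+y_2)\pm\log\cosh(y_1-y_2)\big].
$$
The field $f_+$ is the optimal denoiser for the uniform measure on $(\pm2,0),(0,\pm2)$. Since $\xi_1+\xi_2$ and $\xi_1-\xi_2$ are independent, $f_-$ has the same probe value at both voxels and at every probe point. Yet neither $f_+-f_-$ nor $f_++f_-$ is affine. The proof breaks because $f_-$ has negative residues.

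The comparison with an affine model does survive, with no regularity assumption.

**Theorem 6.** *Let $f:\mathbb R^d\to\mathbb R$ be measurable, with $\mathbb Ef(x+\xi)^2<\infty$ for every $x$. Then $\operatorname{Var}f(x+\xi)$ is constant on a set of $x$ of positive measure if and only if $f$ is affine almost everywhere.*

Here $f$ may be any output voxel of a trained network. The proof is in App. C.

## 6 Discussion and limitations

**The probe points cannot be too few.** Agreement on a null support is not enough. For $\mu=\frac12(\delta_{-1}+\delta_1)$ the reading has a common value in $(0,1)$ at $\pm1$. The prior $\mathcal N(0,\tau^2)$ has constant reading $\tau^4/(1+\tau^2)^2$, which matches it for one $\tau$.

Sampled probe points behave better. If $\mu$ lies in no hyperplane, then $\Sigma_\mu\succ0$ and the optimal denoiser at any noise level is a local diffeomorphism. A sampler whose last step applies it to a state with a density therefore returns points with a density. Two readings that coincide almost surely at such points fall under Theorem 1.

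**Scope.** The results concern population values as functions of the probe point. They do not say that one map at one image, or a ranking of voxels, determines the model. We prove no stability estimate, so Corollary 4 is not a practical attack on training data. Identifiability also does not imply that a map ranks error well, and it does not explain the reversal observed by Ribas and Oliveras Tous.

## 7 Conclusion

For optimal denoisers of bounded data, the probe loses exactly what the Tweedie diagonal loses, namely an additive constant in the denoiser. The two targets differ in how they display the model and in what they cost to estimate. How much can be recovered at a finite probe budget is left open.

## References

- Barnes, L. P., Dytso, A., Liu, J. and Poor, H. V. (2024). $L^1$ estimation: on the optimality of linear estimators. *IEEE Trans. Inf. Theory*.
- De Vita, M. and Belagiannis, V. (2025). Diffusion model guided sampling with pixel-wise aleatoric uncertainty estimation. *WACV*.
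- Dytso, A., Poor, H. V. and Shamai, S. (2021). A general derivative identity for the conditional mean estimator in Gaussian noise and some applications. arXiv:2104.01883.
- Efron, B. (2015). Frequentist accuracy of Bayesian estimates. *J. R. Stat. Soc. B* 77.
- Fefferman, C. (1994). Reconstructing a neural net from its output. *Rev. Mat. Iberoam.* 10.
- Hatsell, C. and Nolte, L. (1971). Some geometric properties of the likelihood ratio. *IEEE Trans. Inf. Theory* 17.
- Hayman, W. K. (1974). The local growth of power series: a survey of the Wiman–Valiron method. *Canad. Math. Bull.* 17.
- Hörmander, L. (1983). *The Analysis of Linear Partial Differential Operators I*. Springer.
- Kolmogorov, A. N. (1950). Unbiased estimates. *Izv. Akad. Nauk SSSR Ser. Mat.* 14.
- Ribas, V. and Oliveras Tous, A. (2026). Is your uncertainty map wrong, or is its target? Exact diagnostics for the Tweedie diagonal, and a gradient-free alternative. arXiv:2609.33786.
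- Robbins, H. (1956). An empirical Bayes approach to statistics. *Proc. Third Berkeley Symp.*
- Sontag, E. D. (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- Stein, C. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.* 9.
- Tehranchi, M. R. (2017). If $B$ and $f(B)$ are Brownian motions, then $f$ is affine. *Rocky Mountain J. Math.* 47.

## Appendix roadmap

App. A proves Theorem 1, App. B the corollaries and App. C Theorem 6. They use only textbook complex and Fourier analysis. The dot product on $\mathbb C^d$ is bilinear, $|\cdot|$ is the Hermitian norm, and $P=P_1$. Positive constants $c,C$ may change from line to line.

## A Proof of Theorem 1

**Growth of the denoiser.** Let $\mathcal E$ be the algebra of entire functions on $\mathbb C^d$ with $|a(z)|\le Ce^{C|z|^2}$ for some $C$. It is closed under differentiation and translation. Since $|L_\mu(z)|\le e^{|\operatorname{Re}z|^2/2}$, we have $L_\mu\in\mathcal E$.

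On $\mathbb R^d$ the function $\psi_\mu=\log L_\mu$ is convex, so it lies above an affine function. Jensen's inequality under the posterior gives
$$
|m_\mu(y)-y|^2+\operatorname{tr}\Sigma_\mu(y)\le2\log\mathbb E\big[e^{|X-y|^2/2}\mid Y=y\big]=|y|^2-2\psi_\mu(y).
$$
Hence
$$
|\psi_\mu(y)|+|m_\mu(y)|^2+\|\Sigma_\mu(y)\|\le C(1+|y|^2). \tag{4}
$$

**Gaussian averages.** If $P_s|h|$ is finite everywhere, the Gaussian kernel extends $P_sh$ to an entire function, with
$$
|P_sh(x+iy)|\le e^{|y|^2/(2s)}P_s|h|(x). \tag{5}
$$
Uniqueness of Fourier transforms shows that $P_sh=0$ forces $h=0$ almost everywhere. Readings are entire, so two that coincide on a real set of positive measure coincide on $\mathbb C^d$.

For $f$ of polynomial growth put $\tilde f(\omega)=\mathbb E[f(\xi)e^{i\omega\cdot\xi}]$, for $\omega\in\mathbb C^d$. Cauchy–Schwarz, completing the square and integration by parts give
$$
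|\tilde f(\omega)|\le\|f(\xi)\|_{2}\,e^{|\operatorname{Im}\omega|^2},\qquad Pf(i\omega)=e^{\omega\cdot\omega/2}\tilde f(\omega),\qquad \widetilde{\partial_jf}=-i(\omega_j+\partial_j)\tilde f. \tag{6}
$$
The last identity assumes that $\partial_jf$ also has polynomial growth.

**Lemma 7 (Division).** *If $G,N\in\mathcal E$, $N(0)\ne0$ and $G/N$ is entire, then $G/N\in\mathcal E$.*

*Proof.* Let $r\ge1$. The mean of $\log|N|$ over the ball $B(0,2r)$ is at least $\log|N(0)|$. So the mean of $\log^-|N|$ is $O(r^2)$, and so is that of $\log^+|G/N|$. The latter function is subharmonic and nonnegative. Averaging it over $B(z,r)\subset B(0,2r)$ bounds it by $O(r^2)$ for $|z|\le r$. ∎

**Lemma 8 (Typical points).** *There is $K=K(d)$ with the following property. Let $F$ be holomorphic with $|F|\le e^{25r^2}$ on $B(z_0,5r)\subset\mathbb C^d$, and let $|F|\ge e^{-r^2}$ at some point of $B(z_0,r)$. Then on at least two thirds of the volume of $B(z_0,r)$,*
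$$
|F|\ge e^{-Kr^2}\qquad\text{and}\qquad|\nabla F|\le Kr|F|.
$$

*Proof.* The function $\phi(\zeta)=r^{-2}\log|F(z_0+r\zeta)|-25$ is subharmonic and nonpositive on $B(0,5)$, and $\phi(\zeta_1)\ge-26$ for some $|\zeta_1|<1$. The sub-mean inequality on $B(\zeta_1,4)$ gives $\int_{B(0,3)}|\phi|\le C_d$. Testing against a cutoff, the positive measure $\Delta\phi$ has mass at most $C_d$ on $B(0,2)$.

On $B(0,2)$, $\phi$ is the Newtonian potential of that mass (logarithmic if $d=1$) plus a harmonic function. The kernel and its gradient are locally integrable, so the potential and its gradient are bounded in $L^1(B(0,2))$. The harmonic part is then bounded in $L^1(B(0,2))$, so its gradient is bounded on $B(0,1)$. Thus $\int_{B(0,1)}(|\phi|+|\nabla\phi|)\le C_d$. Off the zeros of $F$ we have $|\nabla\phi|=|\nabla F|/(r|F|)$, and Markov's inequality finishes the proof. ∎

We now assume (a) and prove (b) in Steps 1–6. The case $W=0$ is trivial. After a rotation and a scaling of $W$, we may take $W=\operatorname{diag}(w_j)$ with $0\le w_j\le1$. For real $\omega$ write $|\omega|_W^2=\sum_jw_j\omega_j^2$. Put
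$$
\alpha=\psi_\mu+\psi_\nu,\qquad\beta=\psi_\mu-\psi_\nu,\qquad D=T^W_\mu-T^W_\nu .
$$
Since $\operatorname{Var}U-\operatorname{Var}V=\operatorname{Cov}(U+V,U-V)$,
$$
D=\sum_jw_j\big[P(\partial_j\alpha\,\partial_j\beta)-(P\partial_j\alpha)(P\partial_j\beta)\big]. \tag{7}
$$

**Step 1: probe at imaginary points.** Define the entire function
$$
Q=-\sum_jw_j\,\widetilde{\partial_j\alpha}\;\widetilde{\partial_j\beta}=\sum_jw_j\,\big[(\omega_j+\partial_j)\tilde\alpha\big]\big[(\omega_j+\partial_j)\tilde\beta\big].
$$
By (6), $|Q(\omega)|\le Ce^{2|\operatorname{Im}\omega|^2}$. For real $\omega$, evaluating (7) at $i\omega$ gives
$$
e^{|\omega|^2}Q(\omega)=D(i\omega)-\sum_jw_jP(\partial_j\alpha\,\partial_j\beta)(i\omega).
$$
By (a) and (5), $|Q(\omega)|\le Ce^{-c_0|\omega|^2}$ on $\mathbb R^d$, where $c_0=\min\{\frac12,1-\frac1{2s}\}>0$.

This decay persists near $\mathbb R^d$. For real $\omega$ and real $\eta\ne0$, consider
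$$
\lambda\mapsto e^{-c_0\lambda^2}Q(\omega+\lambda\eta/|\eta|)
$$
on the strip $0\le\operatorname{Im}\lambda\le2|\eta|$. It is bounded there. Its modulus is at most $Ce^{-c_0|\omega|^2/2}$ on the lower edge and $Ce^{10|\eta|^2}$ on the upper edge. The three-lines theorem at $\lambda=i|\eta|$ yields
$$
|Q(\omega+i\eta)|\le C\exp\big(-c_0|\omega|^2/4+5|\eta|^2\big). \tag{8}
$$

**Step 2: the sum and the difference occupy disjoint frequencies.** Let $M=1+\|\alpha(\xi)\|_2+\|\beta(\xi)\|_2$. Fix $\delta>0$ with $(K+1)\delta\le1/5$ and $(2K+5)\delta^2\le c_0/16$.

*Claim. For every real $\omega_0$ with $\rho=|\omega_0|_W$ large enough, at least one of $|\tilde\alpha|,|\tilde\beta|$ is at most $Me^{-r^2}$ throughout $B(\omega_0,r)$, where $r=\delta\rho$.*

Suppose not. By (6), Lemma 8 applies to both $\tilde\alpha/M$ and $\tilde\beta/M$. Its conclusions then hold for both at a common point $\omega\in B(\omega_0,r)\subset\mathbb C^d$. At that point set
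$$
p=\omega-\omega_0+\nabla\tilde\alpha/\tilde\alpha,\qquad q=\omega-\omega_0+\nabla\tilde\beta/\tilde\beta .
$$
Then $|p|,|q|\le(K+1)r\le\rho/5$, and
$$
Q(\omega)=\tilde\alpha(\omega)\tilde\beta(\omega)\sum_jw_j(\omega_{0j}+p_j)(\omega_{0j}+q_j).
$$
The sum has modulus at least $\rho^2(1-\frac25-\frac1{25})\ge\rho^2/2$. Hence $|Q(\omega)|\ge\frac12\rho^2e^{-2K\delta^2\rho^2}$.

Since $|\operatorname{Re}\omega|\ge\rho/2$ and $|\operatorname{Im}\omega|\le\delta\rho$, (8) gives $|Q(\omega)|\le Ce^{-c_0\rho^2/16+5\delta^2\rho^2}$. The two bounds force $\rho^2\le2C$, which proves the claim.

**Step 3: a pole produces a common multiple.** Fix $j$ with $w_j>0$. Put $N=L_\mu L_\nu$ and
$$
u=\frac{\partial_jL_\mu}{L_\mu}+\frac{\partial_jL_\nu}{L_\nu},\qquad v=\frac{\partial_jL_\mu}{L_\mu}-\frac{\partial_jL_\nu}{L_\nu}.
$$
These are the meromorphic extensions of $\partial_j\alpha$ and $\partial_j\beta$. In Steps 3–5 we suppose that $v$ is not entire and reach a contradiction. We use the standard consequence of Riemann's extension theorems that a meromorphic function is entire if its order along every irreducible hypersurface is nonnegative.

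Let $V$ be an irreducible component of $\{N=0\}$, along which $L_\mu$ and $L_\nu$ vanish to orders $k_V,l_V\ge0$. Near a regular point of $\{N=0\}$ on $V$, take a defining function $g$ with $\nabla g\neq0$. Up to holomorphic terms,
$$
u=(k_V+l_V)\,\frac{\partial_jg}{g},\qquad v=(k_V-l_V)\,\frac{\partial_jg}{g}.
$$
Call $V$ *polar* if $k_V\ne l_V$ and $\partial_jg\not\equiv0$ on $V$. Along a polar component, $u$ and $v$ both have order $-1$. Along any other component, $u$ has order at least $-1$, $v$ at least $0$, and $N$ at least $1$.

Since $v$ is not entire, a polar component exists. Choose one, $V_0$, minimising $k_V+l_V$, and call the minimum $n\ge1$. Define
$$
a=Nv^n,\qquad b=Nuv^{n-1},\qquad f=au=bv. \tag{9}
$$
Both $a$ and $b$ have nonnegative order along every component, so they are entire. Each is an element of $\mathcal E$ divided by $N^{n-1}$, so $a,b\in\mathcal E$ by Lemma 7. In contrast, $f$ has order exactly $-1$ along $V_0$.

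**Step 4: the common multiple has no high frequencies.** On $\mathbb R^d$, (4) gives $N\ge e^{-C(1+|y|^2)}$. So each derivative of $f=a\,\partial_jN/N$ is $O(e^{C|y|^2})$ there. Multiply $a$, $b$ and $f$ by $e^{-\kappa z\cdot z}$, keeping their names. This preserves $f=au=bv$ and the pole. For $\kappa$ large, the derivatives of $f$ up to order $2d+2$ are bounded on $\mathbb R^d$, and
$$
|a(x+iy)|+|b(x+iy)|\le Ce^{-c|x|^2+C|y|^2}.
$$
By Cauchy's estimates, $a_1=z_ja-\partial_ja$ obeys a bound of the same form. Shifting the contour in the Fourier integral gives
$$
a(y)=\int_{\mathbb R^d}\hat a(\eta)e^{i\eta\cdot y}\,d\eta,\qquad|\hat a(\eta)|\le Ce^{-c|\eta|^2},
$$
and likewise for $a_1$. Since $f=a\,\partial_j\alpha$ on $\mathbb R^d$, integration by parts gives, for real $\omega$,
$$
\tilde f(\omega)=\int_{\mathbb R^d}\big[\hat a_1(\eta)-i\omega_j\hat a(\eta)\big]\,\tilde\alpha(\omega+\eta)\,d\eta .
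$$
Since also $f=b\,\partial_j\beta$, the same formula holds with $(b,\beta)$ in place of $(a,\alpha)$.

For each $\omega$ with $|\omega|_W$ large, use the formula containing whichever of $\tilde\alpha,\tilde\beta$ Step 2 makes small. Split the integral at $|\eta|=\delta|\omega|_W$, and recall that both transforms are bounded on $\mathbb R^d$. We obtain
$$
|\tilde f(\omega)|\le C(1+|\omega_j|)e^{-c|\omega|_W^2}.
$$
As $w_j>0$ and $\tilde f$ is bounded on $\mathbb R^d$, it follows that $|\tilde f(\omega)|\le Ce^{-c\omega_j^2}$ for all real $\omega$. The derivative bounds on $f$ also give $|\tilde f(\omega)|\le C(1+|\omega|)^{-2d-2}$. Taking the geometric mean,
$$
|\tilde f(\omega)|\le C(1+|\omega|)^{-d-1}e^{-c\omega_j^2}. \tag{10}
$$

**Step 5: the pole cannot exist.** Write $z=(t,z')$ with $t=z_j$. The function $\tilde f$ is the Fourier transform of $f$ times the Gaussian density. By (10) and Fourier inversion, $t\mapsto f(t,y')$ is entire for every real $y'$, with bounds locally uniform in $(t,y')$. If $d=1$ this contradicts Step 3.

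If $d>1$ we must pass to complex $z'$. The set $\Omega=\{z':N(0,z')\ne0\}$ is open and dense, and it contains $\mathbb R^{d-1}$. Let $f_k(z')$ be the $k$th Taylor coefficient of $f(\cdot,z')$ at $0$, which is holomorphic on $\Omega$. By Cauchy's estimates the functions $\phi_k=k^{-1}\log|f_k|$, $k\ge1$, are locally uniformly bounded above on $\Omega$. They tend to $-\infty$ uniformly on compact subsets of $\mathbb R^{d-1}$.

Fix $z'=x'+iy'\in\Omega$. The set of $\lambda\in\mathbb C$ with $x'+\lambda y'\notin\Omega$ is closed and discrete, and it misses $\mathbb R\cup\{i\}$. So some thin closed parallelogram avoids it, has one side on $\mathbb R$, and contains $i$ in its interior. On this parallelogram the subharmonic functions $\phi_k(x'+\lambda y')$ are uniformly bounded above, and they tend uniformly to $-\infty$ on the real side. The two-constants theorem gives $\phi_k(z')\to-\infty$. Thus $f(\cdot,z')$ is entire for every $z'\in\Omega$.

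Now take a regular point of $\{N=0\}$ on $V_0$ where $\partial_jg\neq0$ and the holomorphic function $gf$ is nonzero. Near it, $V_0$ is a graph $t=t(z')$ over an open set of $z'$, and $f(\cdot,z')$ has a pole at $t(z')$. That open set meets $\Omega$, a contradiction. Hence $v$ is entire.

**Step 6: entire implies affine.** For real $\varepsilon$,
$$
\exp\int_0^\varepsilon v(z+te_j)\,dt=\frac{L_\mu(z+\varepsilon e_j)\,L_\nu(z)}{L_\mu(z)\,L_\nu(z+\varepsilon e_j)} .
$$
By Lemma 7 this function lies in $\mathcal E$, so the exponent has real part at most $C(1+|z|^2)$. By the Borel–Carathéodory inequality, the exponent is a polynomial in $z$ of degree at most two. Divide by $\varepsilon$ and let $\varepsilon\to0$ to see that $v$ is such a polynomial. By (4) it grows at most linearly on $\mathbb R^d$, so it is affine. This holds for every $j$ with $w_j>0$, which is (b).

**Step 7: the converse.** Assume (b). For $w_j>0$ the vector $\nabla\partial_j\beta$ is constant. Gaussian integration by parts turns the $j$th bracket in (7) into
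$$
P(\nabla\partial_j\alpha\cdot\nabla\partial_j\beta)=P\big(|\Sigma_\mu e_j|^2-|\Sigma_\nu e_j|^2\big).
$$
This proves (3), and hence (a) with $s=1$.

Finally, if $D$ vanishes on a set of positive measure, then $D\equiv0$ and (a) holds. The last assertion of the theorem follows from (b), (3) and the injectivity of $P$. ∎

**The score-variance probe.** The proof used only that $L_\mu$ and $L_\nu$ lie in $\mathcal E$, are positive on $\mathbb R^d$ and satisfy (4). Multiplying them by $e^{-z\cdot z/2}$ preserves these properties and turns the denoiser into the score. Theorem 1 therefore also holds for the variance of the score, with $I-\Sigma$ in place of $\Sigma$.

## B Proofs of the corollaries

**Corollary 2.** By (1), (iii) implies (i) and (ii).

Under (i), Theorem 1 gives $m_\nu(y)=m_\mu(y)+By+b$ with $B$ symmetric. Under (ii), analyticity makes the diagonals equal everywhere, so $\psi_\nu-\psi_\mu$ is harmonic. By (4) and Liouville's theorem it is quadratic, which gives the same form. In either case $m_\mu$ is bounded and $y\cdot(m_\nu(y)-m_\nu(0))\ge0$, so $B\succeq0$.

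Under (ii), $B$ has zero diagonal, so $B=0$. Under (i),
$$
0=\operatorname{tr}(\Sigma_\nu^2-\Sigma_\mu^2)=2\operatorname{tr}(B\Sigma_\mu)+\operatorname{tr}B^2 .
$$
Both terms are nonnegative, so again $B=0$. Now apply (1).

If the full matrices agree, Theorem 1 applies to every $W$ and gives $\Sigma_\mu^2=\Sigma_\nu^2$. Positive semidefinite square roots are unique, so $\Sigma_\mu=\Sigma_\nu$ and (1) applies. ∎

**Corollary 3.** By Theorem 1 the $i$th coordinate of $m_\nu-m_\mu$ is affine. It is bounded, so it is constant. By symmetry of the Hessian, $\partial_i(m_\nu-m_\mu)=0$.

The posterior at $y+te_i$ is proportional to $e^{tx_i}$ times the posterior at $y$, which has the same support as $\mu$. As $t\to\infty$ it concentrates at the unique maximiser $x^*_\mu$, and similarly for $\nu$. Hence $m_\nu(y)-m_\mu(y)=x^*_\nu-x^*_\mu$ for every $y$. ∎

**Corollary 4.** Let $\theta\in\mathbb R^{2nd}$ list the points of both sets, and let $\Phi(\theta,x)$ be the difference of the two readings. It is analytic in $x$. It is also jointly smooth, because all derivatives of the denoisers grow polynomially in the input, locally uniformly in $\theta$.

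Put $J=2nd+1$. Suppose $\Phi(\theta,\cdot)\not\equiv0$ vanishes at $x_1,\dots,x_J$. By analyticity, for each $k$ some multi-index $\gamma_k$ satisfies
$$
\partial_x^{\gamma_k}\Phi(\theta,x_k)=0,\qquad\nabla_x\partial_x^{\gamma_k}\Phi(\theta,x_k)\ne0 .
$$
For fixed $\gamma_1,\dots,\gamma_J$ these conditions define a smooth submanifold of codimension $J$ in the variables $(\theta,x_1,\dots,x_J)$. Its dimension is $Jd-1$, so its projection to $(x_1,\dots,x_J)$ is null. Outside countably many such null sets, equality at the $J$ points therefore implies equality everywhere.

Corollary 2 or 3 now gives $\nu=\mu_b$. Both measures are uniform, so $b\cdot x$ is constant on the support of $\mu$. ∎

**Corollary 5.** Levels $s\le1/2$ follow from (2) and $P_{1/2}=P_sP_{1/2-s}$. Larger levels are excluded by Theorem 1 with $\nu=\delta_0$.

For (i), take $s=1$. Constants and $P\Sigma_{\mu,ii}$ are estimable at level $1$. So is the mean squared error, which by integration by parts equals $P[(m_{\mu,i}-y_i)^2+2\Sigma_{\mu,ii}-1]$.

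For (ii), suppose two models give the same reading at noise scales $\sigma<\sigma'$, with clean images measured in common units. Choose the units so that $\sigma=1$. By (2) for the second model, the reading is estimable at level $\sigma'^2/2>1/2$. So $Wm_\mu$ is affine for the first model, and the reading is constant. ∎

## C Proof of Theorem 6

An affine $f$ has constant variance. Conversely, let $F=Pf$ and let $\lambda\ge0$ be the constant. By analyticity,
$$
F^2=P(f^2)-\lambda\quad\text{on }\mathbb C^d. \tag{11}
$$

**Step 1: $f$ is entire.** On $\mathbb R^d$ we have $\nabla F(x)=\operatorname{Cov}(f(x+\xi),\xi)$, so $|\nabla F|\le\sqrt\lambda$. By (11), $P(f^2)(x)\le C(1+|x|)^2$. Then (5) and (11) give
$$
|F(x+iy)|\le C(1+|x|)e^{|y|^2/4}.
$$
Since $\mathbb Ee^{|y+\xi|^2/4}=2^{d/2}e^{|y|^2/2}$, the function $f^\sharp(z)=\mathbb EF(z+i\xi)$ is entire, and $|f^\sharp(x+iy)|\le C(1+|x|)e^{|y|^2/2}$. The mean value property gives $Pf^\sharp(x)=\mathbb EF(x+\xi'+i\xi)=F(x)$. So $f=f^\sharp$ almost everywhere, and we replace $f$ by $f^\sharp$. The formulas $F(z)=\mathbb Ef(z+\xi)$ and $P(f^2)(z)=\mathbb Ef(z+\xi)^2$ now hold for complex $z$.

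**Step 2: $f$ has exponential type.** Let $M(y)=1+\sup_x|f(x+iy)|/(1+|x|)$. Apply (5) to $f(\cdot+iy')^2$ and use (11) to get
$$
|F(x+iy)|\le C(1+|x|)M(y')e^{|y-y'|^2/4}.
$$
Substituting into $f(z)=\mathbb EF(z+i\xi)$ gives
$$
M(y)\le CM(y')e^{|y-y'|^2/2},
$$
with $C$ independent of $y$ and $y'$. Taking steps of length at most one, we find $M(y)\le Ce^{C|y|}$.

Thus $\nabla F$ has exponential type and is bounded on $\mathbb R^d$. The Phragmén–Lindelöf theorem gives $|\nabla F(x+iy)|\le Ce^{C|y|}$. A bound of the same form follows for $\nabla f(z)=\mathbb E\nabla F(z+i\xi)$.

**Step 3: the type is zero.** Assume $\nabla f\not\equiv0$, and let
$$
H(r)=\log\sup_{|\operatorname{Im}z|\le r}|\nabla f(z)|.
$$
This function is nondecreasing, convex by the three-lines theorem, and of at most linear growth. Its slope increases to a finite limit $\tau\ge0$. If $\tau=0$, then $\nabla f$ is bounded on $\mathbb C^d$, hence constant, and we are done.

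Suppose $\tau>0$. Choose $z_n=x_n+iy_n$ with $|y_n|\le n$ and $\log|\nabla f(z_n)|\ge H(n)-1/n$. Then $|\nabla f(z_n)|\to\infty$ and $|y_n|\to\infty$. We may assume $y_n/|y_n|\to\theta$. Set
$$
g_n(z)=\frac{f(z_n+z)-f(z_n)}{|\nabla f(z_n)|},
$$
so that
$$
\log|\nabla g_n(z)|\le H(|y_n+\operatorname{Im}z|)-H(|y_n|)+1/n .
$$
The right side is at most $\tau|\operatorname{Im}z|+1$, and it tends to $\tau\,\theta\cdot\operatorname{Im}z$. A subsequence of $g_n$ therefore converges locally uniformly to an entire $g$ with
$$
g(0)=0,\qquad|\nabla g(0)|=1,\qquad|\nabla g(z)|\le|e^{-i\tau\theta\cdot z}|.
$$
By Liouville's theorem, $\nabla g$ is a constant vector times $e^{-i\tau\theta\cdot z}$. Symmetry of the Hessian makes that vector parallel to $\theta$. Hence $g=\kappa(e^{-i\tau\theta\cdot z}-1)$ with $\kappa\ne0$.

Evaluating (11) at $z_n$ gives
$$
\mathbb Eg_n(\xi)^2-(\mathbb Eg_n(\xi))^2=\lambda/|\nabla f(z_n)|^2\longrightarrow0 .
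$$
Since $|g_n(\xi)|\le e|\xi|$, dominated convergence shows that the left side tends to $\kappa^2(e^{-2\tau^2}-e^{-\tau^2})\ne0$. This contradiction gives $\tau=0$, so $f$ is affine. ∎
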